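\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathrm{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hU}{\hat{\Upsilon}_n}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf On standardness: an elementary proof of the strong consistency of the plug-in estimator, with rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standardness constant of a distribution measures how little mass a small ball centred on its support can carry. Cholaquidis, Moreno and Pateiro-L\'opez established the almost sure consistency of its plug-in estimator, and stated a rate, using Vapnik--Chervonenkis theory and the Hausdorff convergence of the sample. We give a short, self-contained proof that uses only binomial tails at $n+2$ balls. It needs neither compact support nor null spheres, and it allows smaller bandwidths. We also show that the rate statement is false as printed, because its bias condition is imposed at the wrong radius. We prove the rate under the bias condition that the original argument actually uses, and we show in what sense that condition is necessary.
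\end{abstract}

\section{Introduction}

To recover a set from a random sample, one needs to know that no part of the set is too unlikely to be visited. Standardness expresses this by asking that small balls centred on the support have probability at least proportional to their volume. The best proportion is the \emph{standardness constant} $\Upsilon$. Its plug-in estimator $\hU$ is the smallest ratio of empirical mass to volume among the balls of radius $r_n$ centred at the observations.

The main estimation result of Cholaquidis, Moreno and Pateiro-L\'opez \cite[Theorem 4.1]{cmp} asserts that $\hU\to\Upsilon$ almost surely, at a certain rate. Their proof controls the empirical measure of every ball of radius $r_n$ centred on the support, and the distance from every point of the support to the sample. Neither uniform statement is needed. To bound a minimum of $n$ counts from below, it is enough to bound those $n$ counts. To bound it from above, it is enough to find one light ball with an observation near its centre. Carrying this out takes about half a page.

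The theorem needs one correction. Its consistency assertion is true, and we prove it under weaker hypotheses. Its rate assertion cannot be proved as printed, since it fails for the density $x+1/2$ on $[0,1]$. The printed hypothesis controls the bias at the radius $r_n^{1+\gamma}$, whereas the proof in \cite{cmp} uses it at $r_n$ and at a slightly larger radius. We assume it at these two radii and obtain the full conclusion, with every other hypothesis kept, weakened or dropped.

Section \ref{sec:back} fixes notation and discusses earlier work, and Section \ref{sec:const} recalls the standardness constant. The theorem is stated in Section \ref{sec:est}. Section \ref{sec:bias} justifies the correction, and Section \ref{sec:concl} concludes. Appendix \ref{app:main} contains the entire proof of the theorem. Appendix \ref{app:bias} concerns only the correction.

\section{Background and related work}\label{sec:back}

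\subsection{Some notation}

We write $\B(x,r)$ for the closed ball in $\mathbb{R}^d$ with centre $x$ and radius $r$, and $\omega_d$ for the volume of $\B(0,1)$. Throughout, $X_1,X_2,\dots$ are independent with common distribution $\nu$, and $S$ is the support of $\nu$. We put
\[
N_n(x,r)=\#\{i\le n: X_i\in \B(x,r)\},\qquad
M(r)=\inf_{x\in S}\nu(\B(x,r)),\qquad
m(r)=\frac{M(r)}{\omega_d r^d}.
\]

\subsection{Earlier work}

\noindent\emph{Standardness and the plug-in estimator.}
Standardness was brought into set estimation in \cite{cuevas}. It governs the Hausdorff distance between the sample and the support \cite{crc}, and hence the estimation of persistence diagrams \cite{chazal}. The plug-in estimator appears in \cite[Theorem 5]{fasy}, with a rate in probability under smoothness assumptions. The proof in \cite{cmp} is the only one we know in the generality considered here. It relies on the VC dimension of balls, the resulting bound on shatter coefficients, the VC inequality, the Hausdorff rate of \cite{crc} and the continuity of $\nu(\B(x,r))$. We use none of these.

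\medskip
\noindent\emph{Random geometric graphs.}
The number $\min_j N_n(X_j,r)-1$ is the minimum degree of a random geometric graph. Strong laws for this quantity, or for its inverse, the largest $k$-nearest-neighbour link, are known for densities on smooth domains and cubes \cite{penrose} and on polytopes \cite{pyh}. Both devices in our proof are known in that field. Conditioning on a vertex and taking a union bound is the usual way to control degrees; see \cite[Theorem 3.7 and Remark 3.9]{gb} for such bounds. As we recall it, the proof in \cite{fasy} also conditions on the centre. The use of two concentric balls, the outer one light and the inner one occupied, appears in \cite[Proposition 3.2]{pyh}. No rate is derived there, and the matching inequality is taken from a coverage theorem. What we add is the observation that these two devices alone prove the theorem of \cite{cmp}, rate included, together with the analysis of its bias condition.

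\medskip
\noindent\emph{Binomial tails.}
The following square-root form of Chernoff's bound goes back to Okamoto \cite{okamoto}. We include its proof.

\begin{lemma}\label{lem:bin}
If $Z$ is binomial with parameters $n$ and $p$, and $t>0$, then each of the events $\{\sqrt Z>\sqrt{np}+t\}$ and $\{\sqrt Z<\sqrt{np}-t\}$ has probability at most $e^{-t^2}$.
\end{lemma}

\section{The standardness constant}\label{sec:const}

\begin{definition}\label{def}
The support $S$ is \emph{standard} with respect to $\nu$ if there are $\delta,\lambda>0$ such that $\nu(\B(x,r))\ge\delta\omega_dr^d$ whenever $x\in S$ and $0<r\le\lambda$. The \emph{standardness constant} $\Upsilon=\Upsilon(S,\nu)$ is the supremum of $\delta$ over all such pairs.
\end{definition}

Our only assumption on $\nu$ is the following one, taken from \cite{cmp}:
\begin{equation}\label{H1}\tag{H1}
m(r)\ \text{ has a limit in }(0,\infty)\text{ as }r\to0.
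\end{equation}
A pair $(\delta,\lambda)$ is admissible in Definition \ref{def} exactly when $\delta\le\inf_{0<r\le\lambda}m(r)$. So under \eqref{H1} the support is standard, and
\[
\Upsilon=\sup_{\lambda>0}\ \inf_{0<r\le\lambda}m(r)=\lim_{r\to0}m(r).
\]
We call $\Omega(r)=|m(r)-\Upsilon|$ the bias at radius $r$.

\section{Estimation of the standardness constant}\label{sec:est}

Given non-random bandwidths $r_n>0$, the plug-in estimator is
\[
\hU=\hU(r_n)=\frac{\min_{j\le n}N_n(X_j,r_n)}{n\omega_dr_n^d}.
\]
Fix any $K>0$ with $K^d\omega_d\Upsilon>1$, and set
\[
\eps_n=K\Big(\frac{\log n}{n}\Big)^{1/d},\qquad
u_n=\frac{\log n}{nr_n^d},\qquad
\eta_n=u_n^{1/2}+u_n^{1/d}.
\]
Up to an error of order $\eta_n$, the estimator lies between two values of $m$.

\begin{theorem}\label{th:main}
Assume \eqref{H1}, $r_n\to0$ and $u_n\to0$. There is a constant $C$ such that, almost surely, for all large $n$,
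\begin{equation}\label{sandwich}
m(r_n)-C\eta_n\ \le\ \hU\ \le\ m(r_n+\eps_n)+C\eta_n .
\end{equation}
In particular, $\hU\to\Upsilon$ almost surely.
\end{theorem}

Theorem 4.1 of \cite{cmp}, with its bias condition corrected, is a special case.

\begin{corollary}\label{cor:main}
Assume \eqref{H1}, and let $r_n\to0$ and $\beta_n\to\infty$ satisfy
\begin{equation}\label{growth}
\frac{n^{1/d}r_n^{2d}}{\beta_n^2(\log n)^{1/d}}\to\infty .
\end{equation}
Then $\beta_n\eta_n\to0$, and $\hU\to\Upsilon$ almost surely. If moreover
\begin{equation}\label{bias}
\beta_n\Omega(r_n)\to0\qquad\text{and}\qquad\beta_n\Omega(r_n+\eps_n)\to0,
\end{equation}
then
\begin{equation}\label{rate}
\beta_n|\hU-\Upsilon|\to0\quad\text{a.s.}
\end{equation}
\end{corollary}

\begin{remark}
The statement in \cite{cmp} also requires $S$ to be compact and small spheres centred on $S$ to be $\nu$-null. In place of \eqref{bias} it assumes
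\begin{equation}\label{printed}
\beta_n\Omega(r_n^{1+\gamma})\to0\quad\text{for some }\gamma>0 .
\end{equation}
Its proof, however, invokes the first limit in \eqref{bias} explicitly. It uses the second, with $K$ the constant in the Hausdorff rate, when it discards the term $2\Omega(r_n+\eps_n)$. Condition \eqref{printed} serves no other purpose there.

The printed statement follows from Corollary \ref{cor:main} whenever \eqref{printed} implies \eqref{bias}, for example when $\Omega$ vanishes near $0$. If $\Omega$ is nondecreasing near $0$, it becomes correct on replacing $1+\gamma$ by $1-\gamma$ with $0<\gamma<1$, because eventually $r_n+\eps_n\le2r_n\le r_n^{1-\gamma}$.
\end{remark}

\begin{remark}
Theorem \ref{th:main} covers the bandwidth $r_n=(\log n/n)^{1/(2d)}$ used in the simulations of \cite{cmp}, which satisfies \eqref{growth} for no $\beta_n\to\infty$. It also gives explicit rates. If $\Omega(r)=O(r^\alpha)$ with $\alpha>0$, and $D=\max\{2,d\}$, then $r_n=(\log n/n)^{1/(d+\alpha D)}$ yields
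\[
|\hU-\Upsilon|=O\big((\log n/n)^{\alpha/(d+\alpha D)}\big)\quad\text{a.s.}
\]
\end{remark}

\section{The bias condition}\label{sec:bias}

We first show that \eqref{printed} does not suffice, and that adding only the first limit in \eqref{bias} does not repair it.

\begin{proposition}\label{prop:counter}
For each of the following statements there are a compactly supported density on $\mathbb{R}$ fulfilling \eqref{H1}, and sequences $r_n\to0$ and $\beta_n\to\infty$ fulfilling \eqref{growth}, for which it is true.
\begin{itemize}
\item[(i)] The limit in \eqref{printed} holds for every $\gamma>0$, but $\beta_n(\hU-\Upsilon)\to1/4$ a.s.
\item[(ii)] $\Omega(r_n)=\Omega(r_n^2)=0$ for all $n$, but $\liminf_n\beta_n(\hU-\Upsilon)>0$ a.s.
\end{itemize}
\end{proposition}

Both examples meet every printed hypothesis of \cite[Theorem 4.1]{cmp}. The next result gives two converses to Corollary \ref{cor:main}.

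\begin{proposition}\label{prop:sharp}
Assume \eqref{H1}, $r_n\to0$, $\beta_n\to\infty$ and $\beta_n\eta_n\to0$.
\begin{itemize}
\item[(i)] If $\nu$ has a bounded density, then \eqref{rate}, \eqref{bias} and the single condition $\beta_n\Omega(r_n)\to0$ are equivalent.
\item[(ii)] In general, let $\mathcal R$ be the family of positive sequences $(s_n)$ with $\beta_n(s_n/r_n-1)\to0$. Then $\beta_n|\hU(s_n)-\Upsilon|\to0$ a.s.\ for each $(s_n)\in\mathcal R$ if and only if $\beta_n\Omega(s_n)\to0$ for each $(s_n)\in\mathcal R$.
\end{itemize}
\end{proposition}

\section{Concluding remarks}\label{sec:concl}

The proof looks at the $n$ balls that define the estimator and at two deterministic ones. Apart from the triangle inequality it uses no geometry, so it applies in any separable metric space where \eqref{H1} holds.

The centre of the two deterministic balls is chosen to be nearly optimal at the \emph{larger} radius $r_n+\eps_n$. In \cite{cmp} it is optimal at $r_n$, and the masses of nearby balls must then be compared. With our choice an inclusion replaces that comparison.

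We do not claim that the order $\eta_n$ is optimal. The bias-corrected estimator and the non-decidability results of \cite{cmp} are separate matters and are not treated here.

\appendix

\section{Proofs of the results in Sections \ref{sec:back} and \ref{sec:est}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:bin}]
Let $a=\sqrt{np}$, and let $b=a+t$ for the first event and $b=a-t$ for the second. If $a=0$ or $b\le0$, the event is null. Otherwise it implies $(b/a)^{Z-b^2}\ge1$. By Markov's inequality and $y\le e^{y-1}$, its probability is at most
\[
(a/b)^{b^2}\big(1+p(b/a-1)\big)^n\le\exp\big(b^2(a/b-1)+a^2(b/a-1)\big)=e^{-t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $n\ge2$. Write $W=\min_{j\le n}N_n(X_j,r_n)$, $s=r_n+\eps_n$ and $t=\sqrt{3\log n}$.

\emph{Lower bound.} Given $X_j=x\in S$, the count $N_n(X_j,r_n)$ is a sum of $n$ independent indicators, each with mean at least $M(r_n)$; the $j$th equals $1$. It is therefore stochastically larger than a binomial variable with parameters $n$ and $M(r_n)$. By Lemma \ref{lem:bin} and a union bound over $j$,
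\begin{equation}\label{low}
\PP\big(\sqrt W<\sqrt{nM(r_n)}-t\big)\le n\cdot n^{-3}.
\end{equation}

\emph{Upper bound.} Choose a non-random $x\in S$ with $\sqrt{n\nu(\B(x,s))}\le\sqrt{nM(s)}+t$. The ball $\B(x,\eps_n)$ misses the sample with probability at most $e^{-nM(\eps_n)}$. If it contains some $X_j$, then $\B(X_j,r_n)\subset\B(x,s)$, and so $W\le N_n(x,s)$. Lemma \ref{lem:bin}, applied to $N_n(x,s)$, gives
\begin{equation}\label{up}
\PP\big(\sqrt W>\sqrt{nM(s)}+2t\big)\le e^{-nM(\eps_n)}+n^{-3}.
\end{equation}

\emph{Conclusion.} Since $nM(\eps_n)/\log n\to K^d\omega_d\Upsilon>1$, the bounds \eqref{low} and \eqref{up} are summable. Apply the Borel--Cantelli lemma, divide by $\sqrt{n\omega_dr_n^d}$, and note that $s/r_n=1+Ku_n^{1/d}$. Almost surely, for all large $n$,
\[
\sqrt{m(r_n)}-\sqrt{3u_n/\omega_d}\ \le\ \sqrt{\hU}\ \le\ (1+Ku_n^{1/d})^{d/2}\sqrt{m(s)}+2\sqrt{3u_n/\omega_d}.
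\]
As $u_n\to0$ and $m(r_n),m(s)\to\Upsilon\in(0,\infty)$, squaring gives \eqref{sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Once $r_n\le1$, both $u_n^{1/2}$ and $u_n^{1/d}$ are at most $(\log n/n)^{1/(2d)}r_n^{-d}$, which is $o(1/\beta_n)$ by \eqref{growth}. So $\beta_n\eta_n\to0$, and Theorem \ref{th:main} applies. To obtain \eqref{rate}, subtract $\Upsilon$ in \eqref{sandwich}, multiply by $\beta_n$ and use \eqref{bias}.
\end{proof}

\section{Proofs of the results in Section \ref{sec:bias}}\label{app:bias}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
In both examples $d=1$, $\omega_1=2$, $r_n$ is of exact order $n^{-1/5}$ and $\beta_n=1/r_n$. The quotient in \eqref{growth} is then $nr_n^4/\log n\to\infty$, and hence $\beta_n\eta_n\to0$.

\smallskip
(i) Take the density $x+1/2$ on $[0,1]$ and $r_n=n^{-1/5}$. For $r\le1$ the lightest ball is centred at $0$, so $M(r)=(r+r^2)/2$ and $m(r)=(1+r)/4$. Thus $\Upsilon=1/4$ and $\beta_n\Omega(r_n^{1+\gamma})=r_n^\gamma/4\to0$. Since $\eps_n/r_n\to0$, \eqref{sandwich} gives $\beta_n(\hU-\Upsilon)\to1/4$ a.s.

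\smallskip
(ii) We arrange that the lightest balls of radius $r_n$ are centred where the sample almost never falls. For $k\ge1$ let $\rho_k=4^{-k}$ and
\[
I_k=[2\rho_k,\tfrac52\rho_k],\qquad
J_k=[3\rho_k,3\rho_k+\rho_k^6],\qquad
E_k=[2\rho_k,2\rho_k+\rho_k^6]\subset I_k .
\]
Let $\xi$ spread mass $\rho_k$ uniformly on each $I_k$ and mass $32\rho_k$ uniformly on each $J_k$, and let it have density $2x-3$ on $[2,3]$. Its density is at least $2$ on every $I_k$ and $J_k$, and its total mass is $13$. Put $\nu=\xi/13$, so that $S=\{0\}\cup\bigcup_k(I_k\cup J_k)\cup[2,3]$.

Let $0<r\le1/4$, and define $k$ by $\rho_k\le r<4\rho_k$. We bound $g=\xi(\B(x,r))$ for each $x\in S$.
\begin{itemize}
\item If $x\in[2,3]$, then $g\ge r+r^2$, with equality at $x=2$.
\item If $x\le\rho_k$, the ball contains $J_{k+1}$, so $g\ge8\rho_k\ge2r$.
\item If $x\in I_l$ with $l<k$, or $x\in J_l$ with $l\le k$, the ball contains that interval or a piece of it of length $r$. So $g\ge\min\{4\rho_k,2r\}$.
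\item If $x\in I_k$ and $x+r\ge3\rho_k+\rho_k^6$, the ball contains $J_k$, so $g\ge2r$.
\item If $x\in I_k$ and $x+r<3\rho_k+\rho_k^6$, the ball contains $I_k$ and $[3\rho_k,x+r]\subset J_k$. So $g\ge\rho_k+(x+r-3\rho_k)\ge r$.
\end{itemize}
Hence $r\le13M(r)\le r+r^2$, and \eqref{H1} holds with $\Upsilon=1/26$. Also $\xi(\B(2\rho_k,\rho_k))=\rho_k$, so $\Omega(\rho_k)=0$ for every $k$. When $r=\rho_k$, the last case forces $x\in E_k$, and the three middle cases give $g\ge2r$. Therefore
\begin{equation}\label{outside}
\nu(\B(x,\rho_k))\ge(\rho_k+\rho_k^2)/13\qquad\text{for all }x\in S\setminus E_k .
\end{equation}

Put $r_n=\rho_k$ for $4^{5k}\le n<4^{5k+5}$, and $r_n=\rho_1$ for $n<4^5$. Since $\rho_k^2=\rho_{2k}$, we have $\Omega(r_n)=\Omega(r_n^2)=0$. The probability that one of the first $4^{5k+5}$ observations lies in $E_k$ is at most $4^{5k+5}\rho_k^6=4^{5-k}$. So, almost surely, this happens for only finitely many $k$. Let $p_n=(r_n+r_n^2)/13$. Conditioning on $X_j$ as in \eqref{low} and using \eqref{outside}, we get, for $4^{5k}\le n<4^{5k+5}$,
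\[
\PP\Big(X_j\notin E_k\text{ and }\sqrt{N_n(X_j,r_n)}<\sqrt{np_n}-\sqrt{3\log n}\ \text{ for some }j\le n\Big)\le n^{-2}.
\]
By the Borel--Cantelli lemma, almost surely $\hU\ge(1+r_n)/26-O(\eta_n)$ for all large $n$. Thus $\liminf_n\beta_n(\hU-\Upsilon)\ge1/26$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Note that $\eps_n/r_n=Ku_n^{1/d}=o(1/\beta_n)$.

\smallskip
(i) If the density is at most $L$, then
\[
0\le M(r_n+\eps_n)-M(r_n)\le L\omega_d\big((r_n+\eps_n)^d-r_n^d\big).
\]
Hence $m(r_n+\eps_n)-m(r_n)=O(\eps_n/r_n)=o(1/\beta_n)$, and the two limits in \eqref{bias} are equivalent. Moreover, \eqref{sandwich} now gives $\beta_n(\hU-m(r_n))\to0$ a.s., so \eqref{rate} is equivalent to $\beta_n\Omega(r_n)\to0$.

\smallskip
(ii) If $(s_n)\in\mathcal R$, then $s_n/r_n\to1$. So Theorem \ref{th:main} applies to the bandwidths $s_n$, with error term $O(\eta_n)=o(1/\beta_n)$. Apart from finitely many terms, the sequences $(s_n\pm\eps_n)$ also belong to $\mathcal R$. The `if' part follows from \eqref{sandwich} at $s_n$. For the converse, \eqref{sandwich} at $s_n-\eps_n$ and at $s_n$ gives, almost surely,
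\[
\hU(s_n-\eps_n)-o(1/\beta_n)\le m(s_n)\le\hU(s_n)+o(1/\beta_n).
\]
By assumption both ends equal $\Upsilon+o(1/\beta_n)$ a.s., so $\beta_n\Omega(s_n)\to0$.
\end{proof}

\end{document}
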